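# A short proof that 2 is the only positive power guaranteeing maximal ordered partitions ($2\le T<N$)

Claude

*Autonomous unpublished manuscript*

A *dataset* is a list of $N$ *records* $R_i=(x_i,y_i)$, with $x_i\in\mathbf R$ and $y_i>0$. A partition of *size* $T$ divides the records into exactly $T$ nonempty *blocks*. A function of $(x,y)$ is evaluated on a block by applying it to the sum of the records in that block. The terminology follows [1].

**Definition 1.** *The priority of a record or block is $G(x,y)=x/y$. Records are numbered so that $G(R_1)\ge\dots\ge G(R_N)$, with ties broken arbitrarily.*

**Definition 2.** *For $\gamma>0$, the power score function is $F(x,y)=x^\gamma/y$. When $\gamma$ is not an integer, we take all $x_i\ge0$, so that $F$ is defined.*

The problem is to maximize

$$\operatorname{Score}(\mathcal P)=\sum_{B\in\mathcal P}F(B) \tag{1}$$

over the partitions $\mathcal P$ of size $T$.

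**Definition 3.** *A partition is ordered if each block consists of consecutively numbered records. It is a maximal ordered partition if it also maximizes (1) among all partitions of its size, ordered or not.*

**Theorem 1.** *Fix $\gamma>0$ and integers $2\le T<N$. Every dataset of $N$ records has a maximal ordered partition of size $T$ if and only if $\gamma=2$. For $\gamma\ne2$ there is a dataset, with all $x_i\ge0$, whose maximizer is unique and is unordered however ties are broken.*

This is the main theorem of [1], with its quantifiers written out. If $T=1$ or $T=N$, there is only one partition, and it is a maximal ordered partition for every $\gamma$. These values therefore have to be excluded from the "only if" direction.

Sufficiency is classical. For $\gamma=2$, the problem is weighted least-squares clustering of the numbers $x_i/y_i$, for which Fisher [2] proved that an optimal grouping can be taken contiguous. The shortest argument I know reassigns each point to its nearest centre, as in Lloyd [3] and Nielsen and Nock [4, §2.5]. I use that idea and claim no novelty for it. It is written below as three applications of one identity, which also covers ties, negative $x_i$ and the requirement of exactly $T$ blocks. More general objectives are treated by Chakravarty, Orlin and Rothblum [5] and by Pehlivanian and Neill [6]. For $\gamma=1$, Gal and Klots [7] describe the optimal partitions, which need not be ordered.

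The further simplification is in necessity. The argument in [1] scores every two-block partition of two three-record examples, and then needs a padding argument to reach other $N$ and $T$. Its limiting argument for $\gamma<2$ also fails when $\gamma\le1$ (see the Appendix). I keep one idea from it, that of making a single record very large, but move that record from the middle of the order to an end. One first-order expansion then handles all $\gamma\ne2$ and all $2\le T<N$, with no padding and no enumeration of ordered partitions. I recall that [6] also characterizes the admissible exponents for scores $x^\alpha/y^\beta$. Its full text was not available to me, so this comparison is with [1].

The proof uses none of the cited results.

**Proof.** *Sufficiency.* Let $\gamma=2$. For $y>0$ and real $x,m$,

$$2mx-m^2y=\frac{x^2}{y}-y\Big(\frac xy-m\Big)^2. \tag{2}$$

Let $\mathcal P$ be any partition of size $T$, and let $p_i$ be the priority of the block containing $R_i$. Among the block priorities of $\mathcal P$, let $q_i$ be the one nearest to $x_i/y_i$, taking the larger in a tie. Rounding to the nearest point of a finite set is monotone, so $q_1\ge\dots\ge q_N$, and this sequence drops at most $T-1$ times. Cut the list of records at every drop, and make arbitrary further cuts until there are $T$ blocks. This gives an ordered partition $\mathcal Q$ with $q_i$ constant on each block. Then

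$$\operatorname{Score}(\mathcal P)=\sum_i\big(2p_ix_i-p_i^2y_i\big)\le\sum_i\big(2q_ix_i-q_i^2y_i\big)\le\operatorname{Score}(\mathcal Q).$$

The three steps are (2) applied, in turn, to the blocks of $\mathcal P$, to the single records, and to the blocks of $\mathcal Q$. If $\mathcal P$ is a maximizer, then so is $\mathcal Q$.

*Necessity.* Put $(b,c)=(0,2)$ if $\gamma<2$, and $(b,c)=(2,\tfrac12)$ if $\gamma>2$. Take

- $T-1$ *unit* records $(1,1)$,
- $N-T$ records $(b,1)$,
- one *heavy* record $(cM,M)$, with $M>0$.

Let $\mathcal P^*$ make each unit record a singleton and put all other records in one block. Since $1$ lies strictly between $b$ and $c$, the partition $\mathcal P^*$ is not ordered. We show that it is the unique maximizer for large $M$. There are finitely many partitions, so it suffices to compare it with each one separately.

Fix a partition $\mathcal P$ of size $T$. Write $(cM+u,\,M+v)$ for the sum of the block containing the heavy record, and $L$ for the total score of the other $T-1$ blocks. The numbers $u,v,L$ do not depend on $M$. As $M\to\infty$,

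$$\begin{aligned}\operatorname{Score}(\mathcal P)&=M^{\gamma-1}\frac{(c+u/M)^\gamma}{1+v/M}+L\\[2pt]&=c^\gamma M^{\gamma-1}+c^{\gamma-1}M^{\gamma-2}\big(\gamma u-cv+o(1)\big)+L.\end{aligned}\tag{3}$$

The term $c^\gamma M^{\gamma-1}$ is the same for all partitions.

**Case 1: $0<\gamma<2$.** The middle term of (3) tends to $0$, so it suffices that $\mathcal P^*$ alone maximizes $L$. A block counted in $L$ scores $0$ if it has no unit record. If it has $s$ records, of which $k\ge1$ are unit records, it scores $k^\gamma/s\le k^{\gamma-1}\le k$, with equality throughout only when $s=k=1$. Hence $L\le T-1$, with equality exactly when every unit record is a singleton, that is, when $\mathcal P=\mathcal P^*$.

**Case 2: $\gamma>2$.** Now $M^{\gamma-2}\to\infty$, so it suffices that $\mathcal P^*$ alone maximizes $\gamma u-cv$. Since the other blocks are nonempty, at most $N-T$ records can join the heavy one. A unit record that joins it adds $\gamma-\frac12>0$ to $\gamma u-cv$, and a record $(2,1)$ adds the larger amount $2\gamma-\frac12$. The unique best choice is to take the $N-T$ records $(2,1)$, which forces $\mathcal P=\mathcal P^*$. $\square$

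The counterexamples do not rely on zeros or tied priorities. For fixed large $M$, the conclusion rests on finitely many strict inequalities between continuous functions of the data. It therefore survives a small perturbation that makes all $x_i$ positive and all priorities distinct.

For illustration, take $(N,T)=(3,2)$ and $M=6$. In each row the unordered partition, listed last, has the highest score.

| $\gamma$ | $R_1,R_2,R_3$ | $\{1\},\{2,3\}$ | $\{1,2\},\{3\}$ | $\{1,3\},\{2\}$ |
|---|---|---|---|---|
| $1$ | $(12,6),(1,1),(0,1)$ | $5/2$ | $13/7$ | $19/7$ |
| $3$ | $(2,1),(1,1),(3,6)$ | $120/7$ | $18$ | $132/7$ |

The sufficiency argument also handles the example in [1] on which the exchange moves of that paper stall. In our numbering it is

$$x=(1.94,\ 10,\ -5.12,\ -5.64),\qquad y=(0.029,\ 3.36,\ 1.23,\ 0.077),$$

with $\gamma=2$ and $\mathcal P=\{\{1,4\},\{2,3\}\}$, of score about $134.34$. The record priorities are about $66.9,\ 2.98,\ -4.16,\ -73.2$, and the block priorities are about $-34.9$ and $1.06$. A single rounding step gives $\mathcal Q=\{\{1,2,3\},\{4\}\}$, of score about $423.18$, which is the optimum found there by enumeration.

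## A Appendix

The following lemma is not used in the proof of Theorem 1. It justifies the remark that the example given in [1] for $\gamma<2$ does not cover $\gamma\le1$.

**Lemma 1.** *Let $0<\gamma\le1$, $x=\big(1,\frac1\delta,1\big)$ and $y=\big(\frac1{1+\delta},\frac1\delta,\frac1{1-\delta}\big)$. For all small $\delta>0$, the ordered partition $\{\{1\},\{2,3\}\}$ scores more than $\{\{1,3\},\{2\}\}$, the only unordered partition of size $2$.*

**Proof.** The two scores are, respectively,

$$1+\delta+\delta^{1-\gamma}(1+\delta)^\gamma(1-\delta)\qquad\text{and}\qquad 2^{\gamma-1}(1-\delta^2)+\delta^{1-\gamma}.$$

If $\gamma=1$, their difference is $\delta$. If $\gamma<1$, it tends to $1-2^{\gamma-1}>0$ as $\delta\to0$. $\square$

## References

[1] The source manuscript on maximal ordered partitions for power score functions (supplied without title or author), Theorem 1.

[2] W. D. Fisher, On grouping for maximum homogeneity, *Journal of the American Statistical Association* 53 (1958), 789–798.

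[3] S. P. Lloyd, Least squares quantization in PCM, *IEEE Transactions on Information Theory* 28 (1982), 129–137.

[4] F. Nielsen and R. Nock, Optimal interval clustering: Application to Bregman clustering and statistical mixture learning, *IEEE Signal Processing Letters* 21 (2014), 1289–1292. Section number as in arXiv:1403.2485.

[5] A. K. Chakravarty, J. B. Orlin and U. G. Rothblum, Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment, *Operations Research* 33 (1985), 820–834.

[6] C. A. Pehlivanian and D. B. Neill, Efficient optimization of partition scan statistics via the Consecutive Partitions Property, *Journal of Computational and Graphical Statistics* 32 (2023), 712–729.

[7] S. Gal and B. Klots, Optimal partitioning which maximizes the sum of the weighted averages, *Operations Research* 43 (1995), 500–508.
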